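# STABLE APPLICATION OF ARBITRARY PRODUCTS OF HYPERBOLIC TRANSFORMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any product of orthogonal transformations can be applied with a small backward error. Bojanczyk, Higham, and Patel proved a mixed backward–forward analogue for nonoverlapping hyperbolic transformations and left arbitrary products open. We show that applying the factors in turn, in mixed form, is stable for all values of their parameters if and only if a directed graph built from their supports is acyclic. We then give a working precision method that needs no restriction on the supports. It accepts hyperbolic rotations through any angle and $J$-orthogonal matrices of norm at most 2, chosen adaptively and applied from one side or by congruence. Its output is an exact $J$-orthogonal transform of its input, up to relative perturbations of order $u$ in the output and $\ell u$ in the input. Here $u$ is the unit roundoff, and $\ell$ is at most the number of factors plus the sum of the binary logarithms of their norms. No growth factor appears. The method computes $\ell$ singular value decompositions (SVDs) to high relative accuracy, and the analysis assumes that $\ell u$ is small and that overflow and underflow do not occur. As an application, we compute a mixed backward–forward stable hyperbolic SVD of any real matrix in $O(\log(1/u))$ iterations, with no assumption on rank or conditioning.

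**Key words.** hyperbolic rotation, $J$-orthogonal matrix, exchange operator, rounding error analysis, mixed backward–forward stability, hyperbolic singular value decomposition

**AMS subject classifications.** 65G50, 65F30, 65F15

## 1. Introduction.

Let $J=\operatorname{diag}(I_p,-I_q)$, where $p,q\ge1$ and $p+q=m$. A hyperbolic transformation, or $J$-orthogonal matrix, is a real matrix $H$ with $H^TJH=J$, or equivalently $HJH^T=J$. The basic example is the rotation

$$\begin{bmatrix}\cosh\theta&-\sinh\theta\\-\sinh\theta&\cosh\theta\end{bmatrix}$$

acting in a plane $(i,j)$ with $i\le p<j$. Its 2-norm is $e^{|\theta|}$. We consider the computation of

$$B_k=H_k\cdots H_1B_0\qquad\text{or}\qquad B_k=(H_k\cdots H_1)B_0(H_k\cdots H_1)^T, \tag{1.1}$$

where the $H_t$ are $J$-orthogonal and each may be chosen after inspecting the preceding result.

For orthogonal factors, Wilkinson's analysis [9, Chap. 19] shows that the computed $B_k$ is an exact orthogonal transform of a matrix near $B_0$. It does not matter which factors are used or how they are selected, so one analysis serves a great many algorithms.

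For hyperbolic factors the known results concern particular sequences. A single rotation is stable when applied in mixed form [2] or through its eigendecomposition [4]. G. W. Stewart [17] treats sequences of Cholesky updates and downdates, and Stewart and Stewart [18] treat hyperbolic triangularization. In their study of the indefinite least squares problem, Bojanczyk, Higham, and Patel [3, sect. 4] identify a general sufficient condition: the factors should not overlap in the first $p$ coordinates. They leave open how to obtain useful bounds for arbitrary products, even of two factors.

We answer this question in two parts. First, we determine exactly which patterns of factors can safely be applied one after another. A pattern defines a directed graph. If the graph is acyclic, a bound of Wilkinson's type holds. If it has a cycle, there are rotations with that pattern for which no $J$-orthogonal matrix explains the computed result.

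Second, and mainly, we show that the instability can always be removed without raising the precision. Our method changes the working matrix at each step by an amount comparable with a rounding error, and it guarantees that

$$B_k+\Delta B_k=Q(B_0+\Delta B_0),\qquad \|\Delta B_k\|\le\gamma u\|B_k\|,\quad\|\Delta B_0\|\le\gamma\ell u\|B_0\|, \tag{1.2}$$

provided $\gamma\ell u\le1$. The same holds for congruences. Here $\gamma$ is a polynomial in the dimensions and $\ell\le k+\sum_t\log_2\|H_t\|_2$. The matrix $Q$ is exactly $J$-orthogonal and is a product of slightly perturbed factors. Each perturbation in (1.2) is small relative to the matrix it perturbs, however large the intermediate results are. The factors may be rotations through any angle or $J$-orthogonal matrices of norm at most 2. The price is one accurate $m\times m$ SVD and a few matrix products for each unit of $\ell$.

Several ingredients come from earlier work. Graded factorizations and SVDs of long matrix products are studied in [1], [15], [16]. Splitting errors into expanding and contracting components is the idea behind shadowing in dynamical systems [8], although we need no uniform expansion or contraction. We also use the indefinite polar decomposition, discussed in [10]. The new step is to use the SVD of the product to make small corrections to both the current matrix and a stored copy of the input. Applied to $J$ itself, the same correction keeps the product $J$-orthogonal.

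Section 2 analyzes the usual method. The new method is stated in section 3 and analyzed in section 4. Section 5 applies it to the hyperbolic SVD.

Throughout, $\|\cdot\|$ is the Frobenius norm, which for vectors is the 2-norm. Superscripts $+$ and $-$ select the first $p$ and the last $q$ rows. We use the standard model of arithmetic [9, sect. 2.2], without overflow or underflow.

## 2. Applying the factors in turn.

For every $J$-orthogonal $H$ the leading $p\times p$ block is nonsingular, and there is an orthogonal matrix $\operatorname{exc}(H)$ such that

$$y=Hx\iff\begin{bmatrix}x^+\\y^-\end{bmatrix}=\operatorname{exc}(H)\begin{bmatrix}y^+\\x^-\end{bmatrix}; \tag{2.1}$$

see [10], [18]. Suppose that $H_t$ agrees with the identity outside the rows and columns in an index set $S_t$. Put $G_t=\operatorname{exc}(H_t(S_t,S_t))$ and $G=\operatorname{exc}(H_k\cdots H_1)$. For a sequence of vectors $x_0,\dots,x_k$, define

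$$f_t=\begin{bmatrix}x_t^+\\x_{t-1}^-\end{bmatrix}(S_t),\quad g_t=\begin{bmatrix}x_{t-1}^+\\x_t^-\end{bmatrix}(S_t),\quad f=\begin{bmatrix}x_k^+\\x_0^-\end{bmatrix},\quad g=\begin{bmatrix}x_0^+\\x_k^-\end{bmatrix}.$$

For an exact sequence $x_t=H_tx_{t-1}$ we have $g_t=G_tf_t$ and $g=Gf$. Every $f\in\mathbb R^m$ belongs to precisely one exact sequence, so $g_t=M_tf$ for certain matrices $M_t$.

For the computed sequence, which starts from $\hat x_0=x_0$, we assume that step $t$ changes only the components in $S_t$ and that

$$\hat g_t=G_t\hat f_t+e_t,\qquad\|e_t\|\le\mu\|\hat f_t\|. \tag{2.2}$$

This holds, with $\mu$ a modest multiple of $u$, for Givens and Householder transformations and for hyperbolic rotations in mixed form [3, sect. 4.2].

### 2.1. An error formula.

**Proposition 2.1.** *For any product, $\hat g=G\bigl(\hat f+\sum_tM_t^Te_t\bigr)$.*

*Proof.* Let $z_0,\dots,z_k$ be any exact sequence, with associated vectors $f_t,g_t,f,g$. Then

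$$z_t^TJ\hat x_t-z_{t-1}^TJ\hat x_{t-1}=f_t^T\hat f_t-g_t^T\hat g_t=-f^TM_t^Te_t.$$

The sum over $t$ of the left-hand sides is $f^T\hat f-g^T\hat g=f^T(\hat f-G^T\hat g)$, and $f$ is arbitrary. ∎

Since $\|f_t\|=\|M_tf\|$, the largest value of $\|\hat g-G\hat f\|/\|\hat f\|$ allowed by (2.2) lies, to first order in $\mu$, between $\mu\max_t\|M_t\|_2^2$ and $\mu\sum_t\|M_t\|_2^2$. The error is therefore governed by the square of the growth of the intermediate vectors relative to the two ends.

### 2.2. The stable patterns.

The *feedback graph* of $S_1,\dots,S_k$ has vertices $1,\dots,k$. For $s<t$ it has

- an arc $s\to t$ if $S_s\cap S_t$ contains an index $i>p$;
- an arc $t\to s$ if $S_s\cap S_t$ contains an index $i\le p$.

The arcs show how values pass between the orthogonal relations (2.1). Cycles are analogous to the delay-free loops excluded in wave digital filters [7].

**Theorem 2.2.** (a) *If the feedback graph is acyclic and (2.2) holds, then*

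$$\hat x_k+\Delta x_k=H_k\cdots H_1(x_0+\Delta x_0),\qquad\left\|\begin{bmatrix}\Delta x_0\\\Delta x_k\end{bmatrix}\right\|\le\bigl((1+\mu)^k-1\bigr)\left\|\begin{bmatrix}x_0\\\hat x_k\end{bmatrix}\right\|.$$

(b) *Suppose the graph has a cycle. In binary floating point arithmetic, let identities and Givens rotations through $\pm\pi/2$ be applied exactly. Let $2\times2$ hyperbolic rotations be applied by any deterministic routine satisfying*

$$\|fl(Hz)-Hz\|\le\kappa u\|H\|_2\|z\|. \tag{2.3}$$

*There is $c_\kappa>0$, depending only on $\kappa$, with the following property for all sufficiently small $u$. One can choose each $H_t$ to be the identity or a plane rotation within $S_t$, and choose a floating point vector $x_0\neq0$, so that every relation $\hat x_k+\Delta x_k=Q(x_0+\Delta x_0)$ with $J$-orthogonal $Q$ has*

$$\left\|\begin{bmatrix}\Delta x_0\\\Delta x_k\end{bmatrix}\right\|\ge c_\kappa\left\|\begin{bmatrix}x_0\\\hat x_k\end{bmatrix}\right\|.$$

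The mixed form satisfies both (2.2) and (2.3), so for it acyclicity is necessary and sufficient. Part (b) applies even if the result of every rotation is correctly rounded.

*Proof.* (a) Visit the vertices in a topological order. The factors involving a given index $i>p$ are then visited in increasing order of $t$, and those involving a given $i\le p$ in decreasing order. Start with $v=\hat f$. On reaching vertex $t$ we have $v(S_t)=\hat f_t$, and we replace this subvector by $\hat g_t$. At the end $v=\hat g$.

Each replacement is an orthogonal transformation followed by an error of norm at most $\mu\|v\|$. The same procedure applied to exact sequences shows that the product of these orthogonal transformations is $G$. Hence $\|\hat g-G\hat f\|\le((1+\mu)^k-1)\|\hat f\|$. Perturb $\hat g$ to $G\hat f$ and use (2.1).

(b) First consider two rotations of order 2. Let $\omega=u^{-1/2}$, and let $H$ be the hyperbolic rotation with eigenvectors $(1,1)^T$, $(1,-1)^T$ and eigenvalues $\omega$, $\omega^{-1}$. Let $N$ be the least power of 2 with $N\ge(8\kappa+5)^2$. For small $u$ the vectors

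$$z_j=(1+j/N,\ 1-j/N)^T,\qquad j=0\colon N,$$

are floating point vectors. They satisfy $\|z_j\|\le2$ and $z_j^TJz_j=4j/N$.

Both components of $fl(Hz_j)$ lie within $(2\kappa+1)u\omega$ of $\omega$. Floating point numbers in this interval are at least $u\omega/2$ apart, so there are at most $8\kappa+5$ of them. Two of the $z_j$ therefore give the same $fl(Hz_j)$, and hence the same $y=fl(H^{-1}fl(Hz_j))$. For one of the two, say $z$, we have $|y^TJy-z^TJz|\ge2/N$. Also $\|y\|\le2+5\kappa$ by (2.3). Thus

$$|y^TJy-z^TJz|\ge3c_\kappa(\|y\|^2+\|z\|^2),\qquad 3c_\kappa:=\frac{2}{N\bigl(4+(2+5\kappa)^2\bigr)}. \tag{2.4}$$

We now embed this example in the given pattern. Take a shortest cycle $t_1\to t_2\to\cdots\to t_r\to t_1$, with subscripts read modulo $r$. Let $i_a$ be an index producing the arc $t_a\to t_{a+1}$. These indices are distinct. Indeed, if $i_a=i_b>p$ and $t_a<t_b$, then $t_a<t_{b+1}$, and the arc $t_a\to t_{b+1}$ gives a shorter cycle. The case $i_a=i_b\le p$ is symmetric.

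Let $H_{t_a}$ act in the plane $(i_{a-1},i_a)$, and let all other factors be identities. Each $i_a$ is then used exactly twice. There are three cases.

- If $t_a$ is smaller than both its neighbors on the cycle, its two indices lie on opposite sides of $p$ and both are used for the first time. Use $H$, and place $z$ in these two components of $x_0$.
- If $t_a$ is larger than both its neighbors, its indices lie on opposite sides of $p$ and both are used for the second time. Use $H^{-1}$.
- Otherwise the indices lie on the same side of $p$. One is used for the second time and the other for the first. Use the rotation through $\pm\pi/2$ that moves the value in the former component to the latter.

Set all remaining components of $x_0$ to zero. The first two cases occur equally often, say $\nu\ge1$ times, and every $H^{-1}$ receives $fl(Hz)$. Apart from zeros, $x_0$ consists of $\nu$ copies of $z$ and $\hat x_k$ of $\nu$ copies of $y$. So (2.4) holds for $x_0$ and $\hat x_k$.

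A $J$-orthogonal $Q$ preserves $x^TJx$. If the perturbation in the theorem has relative size $\eta$, it follows that $3c_\kappa\le2\eta+\eta^2$, and hence $\eta\ge c_\kappa$. ∎

The nonoverlapping products of [3] are those in which every arc points forward. Part (a) covers many more. For example, suppose that every factor involving indices on both sides of $p$ is a plane rotation after which one of its indices is never used again. The graph is then acyclic, because the earliest vertex of a cycle must share indices of both kinds with later vertices. By contrast, two hyperbolic rotations in the same plane already form a cycle. No bound for a Jacobi-type iteration can therefore follow from its pattern alone.

## 3. A method for arbitrary products.

To cover both problems in (1.1), let $P\circ B$ denote either $PB$, for $B\in\mathbb R^{m\times n}$, or $PBP^T$, for symmetric $B$ with $n=m$. In the second case only one triangle of each result is computed, so symmetry is preserved exactly. In both cases $(P_1P_2)\circ B=P_1\circ(P_2\circ B)$. For a positive diagonal matrix $\Sigma$,

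$$(\Sigma\circ B)_{ij}=w_{ij}b_{ij},\qquad w_{ij}=\sigma_i\ \text{ or }\ w_{ij}=\sigma_i\sigma_j,\ \text{ respectively}.$$

We write $B\approx_\delta P\circ A$ to mean that

$$B+\Delta B=P\circ(A+\Delta A)\quad\text{for some}\quad\|\Delta A\|\le\delta\|A\|,\ \ \|\Delta B\|\le\delta\|B\|.$$

In error bounds from now on, the constants implied by $O(\cdot)$ are bounded by fixed polynomials in $m$ and $n$. They do not depend on the data, the factors, or the number of factors.

The method stores the accumulated product as $P=X\Sigma Y^{-1}$, with $X$ and $Y$ nearly orthogonal. It also stores the current matrix $B$ and a copy $A$ of the input. In a direction that $P$ expands by more than $\|B\|/\|A\|$, an error in $B$ can be transferred to $A$ without increasing its relative size. In any other direction $A$ determines $B$ accurately, so the error can be erased before later factors magnify it. The following function does both.

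```
function [A, B] = Match(X, Σ, Y, A, B)
a = Y⁻¹∘A,  b = X⁻¹∘B,  τ = ‖B‖/‖A‖
for all i, j
    if w_ij ≥ τ,  a_ij = b_ij/w_ij,  else  b_ij = w_ij a_ij,  end
end
A = Y∘a,  B = X∘b
```

We need one published result.

**Accurate SVD** ([5, Alg. 3.1], with the backward error analysis in [6]). *Given $C\in\mathbb R^{m\times m}$ with $\kappa_2(C)\le20$ and any positive diagonal $\Sigma$, one can compute $\hat U$, $\hat V$, and a positive diagonal $\Sigma'$ such that, for some orthogonal $U$ and $V$,*

$$U\Sigma'V^T=(I+E)C\Sigma(I+F),\qquad E,\ F,\ \hat U-U,\ \hat V-V=O(u). \tag{3.1}$$

The general published bound also involves the condition number of the row-scaled triangular factor from QR factorization of $C\Sigma$ with column pivoting. That is harmless here: scaled to have unit diagonal, this factor and its inverse have entries bounded by 1 and $\kappa_2(C)$, respectively. As is customary, we regard the number of sweeps in standard SVD and symmetric eigenvalue routines as bounded, so (3.1) costs $O(m^3)$ operations.

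Each factor $H_t$ is either a $J$-orthogonal matrix with $\|H_t\|_2\le2$, supplied with error $O(u)$, or a hyperbolic rotation specified by its angle $\theta$. By the hyperbolic CS decomposition [10], every $J$-orthogonal matrix is a product of such factors. Put

$$N_t=\max(1,\lceil\log_2\|H_t\|_2\rceil),\qquad\ell=N_1+\cdots+N_k.$$

Then $H_t=T_t^{N_t}$, where $T_t$ is either $H_t$ or the rotation through $\theta/N_t$. In both cases $\|T_t\|_2=\|T_t^{-1}\|_2\le2$, and $T_t$ is available with error $O(u)$.

**Algorithm 1.** *Given $B_0\neq0$, this algorithm applies $H_1,\dots,H_k$.*

```
X = Σ = Y = I,  A = B = B_0
for t = 1:k
    Choose H_t = T^(N_t), possibly after inspecting B.
    repeat N_t times
        1. Compute the accurate SVD (TX)Σ = UΣ'Vᵀ.
           X = U,  Σ = Σ',  Y = YV
        2. [J_1, J_2] = Match(X, Σ, Y, J, J)    % here ∘ is congruence
           X = (3I − J_2 J)X/2,  Y = (3I − J_1 J)Y/2
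        3. [A, B] = Match(X, Σ, Y, A, T∘B)
    end
    B_t = B
end
```

The cost is $O(\ell m^2(m+n))$ operations and the storage is $O(m^2+mn)$. The entries of $\Sigma$ can be as extreme as about $2^{\pm\ell}$, so for long products their exponents should be held separately.

**Theorem 3.1.** *There is a polynomial $\gamma=\gamma(m,n)$ such that, if $\gamma\ell u\le1$, the quantities computed by Algorithm 1 have the following properties, however the factors are chosen.*

(a) *Each factor is applied accurately: $B_t\approx_{\gamma N_tu}H_t\circ B_{t-1}$.*

(b) *For an exactly $J$-orthogonal $Q$,*

$$B_k+\Delta B_k=Q\circ(B_0+\Delta B_0),\qquad\|\Delta B_k\|\le\gamma u\|B_k\|,\quad\|\Delta B_0\|\le\gamma\ell u\|B_0\|.$$

*In the congruence case both perturbations are symmetric.*

(c) *The matrix $Q$ depends only on the supplied factors, and*

$$Q=W_kH_kW_{k-1}\cdots W_1H_1W_0=(X+\Delta X)\Sigma(Y+\Delta Y)^{-1},$$

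*where the $W_t$ are $J$-orthogonal, $\|W_t-I\|\le\gamma\ell u$, and $\|\Delta X\|,\|\Delta Y\|\le\gamma u$.*

By (a), an iteration that tolerates normwise rounding errors can use Algorithm 1 to apply its transformations. By (b), that iteration is then mixed backward–forward stable. Since $Q$ depends only on the factors, carrying out step 3 separately on each column in the one-sided case gives columnwise bounds with a common $Q$.

## 4. Rounding error analysis.

A bound that grew by a constant factor on each pass through steps 1–3 would be useless. We will show that the inconsistency left after a pass is $O(u)$, with a constant that does not depend on the inconsistency before it.

In sections 4.1 and 4.2, $P=X\Sigma Y^{-1}$, where $\Sigma$ is any positive diagonal matrix and the singular values of $X$ and $Y$ lie in $[1/4,4]$. Multiplying by $X$ or $Y$, or solving with them by QR factorization, then incurs a normwise relative error $O(u)$. We assume that $u$ is smaller than the reciprocal of a sufficiently large polynomial in $m$ and $n$.

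### 4.1. Matching the two ends.

**Lemma 4.1.** *Let $A',B'$ be the computed output of* Match *for nonzero $A,B$.*

(a) *There are $\tilde A,\tilde B$, symmetric in the congruence case, such that*

$$\tilde B=P\circ\tilde A,\qquad\|A'-\tilde A\|=O(u)\|A\|,\qquad\|B'-\tilde B\|=O(u)\|B\|.$$

(b) *If $B\approx_\delta P\circ A$, then $\|A'-A\|=O(\delta+u)\|A\|$ and $\|B'-B\|=O(\delta+u)\|B\|$.*

*Proof.* Let $\hat a,\hat b$ be the computed arrays before the loop, and let $\tau$ be the exact ratio $\|B\|/\|A\|$. Define $\tilde a,\tilde b$ by executing the assignments in the loop exactly, following the branches taken in floating point. Then $\tilde b=\Sigma\circ\tilde a$. The first branch is taken only if $w_{ij}\ge\tau/2$, and the second only if $w_{ij}\le2\tau$. Therefore

$$\|\tilde a\|\le\|\hat a\|+2\|\hat b\|/\tau=O(1)\|A\|,\qquad\|\tilde b\|\le\|\hat b\|+2\tau\|\hat a\|=O(1)\|B\|.$$

The entries actually computed differ from those of $\tilde a,\tilde b$ by relative errors $O(u)$. Part (a) follows with $\tilde A=Y\circ\tilde a$ and $\tilde B=X\circ\tilde b$.

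Under the hypothesis of (b),

$$\hat b+f=\Sigma\circ(\hat a+e),\qquad\|e\|=O(\delta+u)\|A\|,\quad\|f\|=O(\delta+u)\|B\|.$$

In the first branch $\hat b_{ij}$ is unchanged and

$$|\tilde a_{ij}-\hat a_{ij}|=|e_{ij}-f_{ij}/w_{ij}|\le|e_{ij}|+2|f_{ij}|/\tau.$$

In the second, $\hat a_{ij}$ is unchanged and

$$|\tilde b_{ij}-\hat b_{ij}|=|f_{ij}-w_{ij}e_{ij}|\le|f_{ij}|+2\tau|e_{ij}|.$$

Taking norms and transforming back gives (b). ∎

### 4.2. Restoring $J$-orthogonality.

**Lemma 4.2.** *Suppose $P=(I+E)Q(I+F)$, where $Q$ is $J$-orthogonal, $\|E\|,\|F\|\le\delta$, and $u\le\delta\le u^{1/2}$. Then step 2 computes $X'=X+O(\delta)$ and $Y'=Y+O(\delta)$. Moreover, $\tilde X\Sigma\tilde Y^{-1}$ is exactly $J$-orthogonal for some $\tilde X=X'+O(u)$ and $\tilde Y=Y'+O(u)$.*

*Proof.* Here $\circ$ is congruence. Since $P\circ((I+F)^{-1}\circ J)=(I+E)\circ J$, we have $J\approx_{O(\delta)}P\circ J$. By Lemma 4.1 there are symmetric matrices $\tilde J_1,\tilde J_2$ with

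$$\tilde J_2=P\tilde J_1P^T,\qquad\tilde J_i=J_i+O(u)=J+O(\delta).$$

Let $K_i=(\tilde J_iJ)^{1/2}$, defined by the binomial series about $I$. The identity $J(\tilde J_iJ)^T=(\tilde J_iJ)J$ implies $JK_i^T=K_iJ$. Hence $K_iJK_i^T=K_i^2J=\tilde J_i$. It follows that $K_2^{-1}PK_1$ is $J$-orthogonal.

Take $\tilde X=K_2^{-1}X$ and $\tilde Y=K_1^{-1}Y$. The estimates follow from

$$K_i^{-1}=\tfrac12(3I-\tilde J_iJ)+O(\delta^2)=\tfrac12(3I-J_iJ)+O(u).\qquad∎$$

The next lemma shows that multiplicative errors relating two $J$-orthogonal matrices can themselves be taken $J$-orthogonal, with no loss depending on the norms of those matrices.

**Lemma 4.3.** *If $Q$ and $Q'=(I+E)Q(I+F)$ are $J$-orthogonal and $\|E\|,\|F\|\le\delta\le1/10$, then $Q'=WQW'$ with $J$-orthogonal $W,W'=I+O(\delta)$.*

*Proof.* Write $M^\star=JM^TJ$, so that $M$ is $J$-orthogonal exactly when $M^\star=M^{-1}$. Put

$$S_1=(I+E)^\star(I+E),\qquad S_2=(I+F)(I+F)^\star.$$

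The equation $Q'^\star Q'=I$ gives $Q^{-1}S_1Q=S_2^{-1}$. Principal square roots respect similarity, so $Q^{-1}S_1^{1/2}Q=S_2^{-1/2}$. That is, $Q=S_1^{-1/2}QS_2^{-1/2}$. Hence $Q'=WQW'$ with

$$W=(I+E)S_1^{-1/2},\qquad W'=S_2^{-1/2}(I+F).$$

Both are $I+O(\delta)$. Since $S_i^\star=S_i$, we have $W^\star W=I=W'W'^\star$. ∎

### 4.3. A sequence of passes.

In this subsection subscripts $j=0\colon\ell$ count passes through steps 1–3, and $P_j=X_j\Sigma_jY_j^{-1}$. Let $c_1$ be the constant in the final $O(u)$ terms of Lemma 4.2, and let $c_2$ be twice the constant in Lemma 4.1(a). We prove the following by induction.

- (I1) The singular values of $X_j$ and $Y_j$ lie in $[1/2,2]$.
- (I2) Some $Q_j=\tilde X_j\Sigma_j\tilde Y_j^{-1}$ with $\|\tilde X_j-X_j\|,\|\tilde Y_j-Y_j\|\le c_1u$ is $J$-orthogonal.
- (I3) $A_j$ and $B_j$ are nonzero and $B_j\approx_{c_2u}P_j\circ A_j$, with symmetric perturbations in the congruence case.

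All three hold for $j=0$, with $Q_0=I$. Assume that they hold up to $j-1$, and let $T$ be the exact factor for pass $j$. The constants implied below may depend on $c_1$ and $c_2$, but not on $j$.

*Step 1.* The computed $TX_{j-1}$ is $(I+O(u))TX_{j-1}$ and has condition number at most 20. A factor $I+O(u)$ can be moved past $T$, $X_{j-1}$, $Y_{j-1}$, or their inverses, because these matrices are well conditioned. By (3.1) and (I2), the product represented after step 1 is therefore

$$(I+O(u))\,TP_{j-1}\,(I+O(u))=(I+O(u))\,TQ_{j-1}\,(I+O(u)).$$

*Step 2.* Lemma 4.2 applies with $\delta=O(u)\le u^{1/2}$. It gives (I2) with the *same* $c_1$, and also

$$P_j=(I+O(u))\,TP_{j-1}\,(I+O(u)),\qquad Q_j=(I+O(u))\,TQ_{j-1}\,(I+O(u)). \tag{4.1}$$

Furthermore, $X_j$ is within $O(u)$ of an orthogonal matrix, and $Y_j=Y_{j-1}V(I+O(u))$ with $V$ orthogonal. The singular values of $Y_j$ thus lie between $(1-O(u))^j$ and $(1+O(u))^j$. This proves (I1), since $\gamma\ell u\le1$ and $\gamma$ may be taken large.

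*Step 3.* Let $B'$ be the computed $T\circ B_{j-1}$. By (I3) and (4.1), $B'\approx_{O(u)}P_j\circ A_{j-1}$. Lemma 4.1(b) gives

$$\|A_j-A_{j-1}\|=O(u)\|A_{j-1}\|,\qquad\|B_j-T\circ B_{j-1}\|=O(u)\|B_j\|. \tag{4.2}$$

In particular $\|A_j\|\ge\|A_{j-1}\|/2$ and $\|B_j\|\ge\|B'\|/2$. Lemma 4.1(a) now gives (I3) with the *same* $c_2$. This completes the induction.

From (4.2), $\|A_\ell-B_0\|=O(\ell u)\|B_0\|$. By (I2), replacing $P_\ell$ with $Q:=Q_\ell$ in (I3) adds relative perturbations $O(u)$, and these preserve symmetry in the congruence case. This proves Theorem 3.1(b). It also gives the second expression for $Q$ in (c). Steps 1 and 2 do not involve the data, so $Q$ depends only on the factors.

Finally, Lemma 4.3 turns (4.1) into

$$Q_j=W_jTQ_{j-1}W_j',\qquad W_j,W_j'=I+O(u)\ \text{ $J$-orthogonal}. \tag{4.3}$$

The factors $W_j'$ collect on the right into a $J$-orthogonal matrix $I+O(\ell u)$. If every $N_t=1$, then (4.2) and (4.3) finish the proof of the theorem.

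### 4.4. Rotations of large norm.

When $N_t>1$, the errors made between the copies of $T_t$ must be moved to the two sides of $H_t$. This is possible because $T_t$ is symmetric positive definite.

**Lemma 4.4.** *Let $T$ be symmetric positive definite, and let $N\epsilon$ be smaller than the reciprocal of a sufficiently large polynomial in $m$.*

(a) *If $C_0,\dots,C_N$ are nonzero and $C_j=T\circ C_{j-1}+E_j$ with $\|E_j\|\le\epsilon\|C_j\|$, then $C_N\approx_{4N\epsilon}T^N\circ C_0$.*

(b) *If $\|F_j\|\le\epsilon$, then $(I+F_N)T\cdots(I+F_1)T=(I+O(N\epsilon))\,T^N\,(I+O(N\epsilon))$.*

*Proof.* (a) The operator $\mathcal T\colon C\mapsto T\circ C$ is self-adjoint and positive definite in the Frobenius inner product. Dividing $\mathcal T$ by a positive number $r$, and $C_j$ and $E_j$ by $r^j\|C_0\|$, we may assume $\|C_0\|=\|C_N\|=1$. Let $\Pi$ be the spectral projector of $\mathcal T$ for the eigenvalues at least 1.

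Running the recurrence backward on the range of $\Pi$ and forward on its complement gives

$$\|\Pi C_j\|\le1+\sum_{i>j}\|E_i\|,\qquad\|(I-\Pi)C_j\|\le1+\sum_{i\le j}\|E_i\|.$$

Hence $\max_j\|C_j\|\le2/(1-N\epsilon)\le4$. Now

$$C_N-\sum_j\mathcal T^{N-j}(I-\Pi)E_j=\mathcal T^N\Bigl(C_0+\sum_j\mathcal T^{-j}\Pi E_j\Bigr),$$

and each sum has norm at most $4N\epsilon$.

(b) After an orthogonal similarity, $T$ is diagonal with nonincreasing diagonal entries. The map $L\mapsto TLT^{-1}$ does not increase the modulus of any entry of a lower triangular matrix. The same is true of $R\mapsto T^{-1}RT$ for an upper triangular matrix.

Suppose $(I+F_j)T\cdots(I+F_1)T=L_jT^jR_j$, with $L_j$ lower triangular and $\|L_j-I\|\le1/2$. Put $L'=TL_jT^{-1}$ and take the LU factorization $I+L'^{-1}F_{j+1}L'=LR$, in which $L,R=I+O(\epsilon)$. The next product is $L_{j+1}T^{j+1}R_{j+1}$, where

$$L_{j+1}=L'L,\qquad R_{j+1}=(T^{-j-1}RT^{j+1})R_j.$$

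Each step multiplies $1+\|L_j-I\|$ and $1+\|R_j-I\|$ by at most $1+O(\epsilon)$. Starting from $L_0=R_0=I$ gives the result. ∎

Lemma 4.4(a) and (4.2) give Theorem 3.1(a). For (c), expand (4.3). To the $N_t$ passes belonging to one large rotation, apply Lemma 4.4(b) and then Lemma 4.3. Their product takes the form $WH_tW'$ with $J$-orthogonal $W,W'=I+O(N_tu)$. Merging adjacent factors near the identity completes the proof of Theorem 3.1. ∎

## 5. The hyperbolic SVD.

A hyperbolic SVD of $A\in\mathbb R^{m\times n}$ is a factorization $QA=DV^T$ in which $Q$ is $J$-orthogonal, $V$ is orthogonal, and $D$ has at most one nonzero in each row and column [12]. It does not exist when $\operatorname{rank}(A^TJA)<\operatorname{rank}(A)$; see [20]. Near such matrices $Q$ can be arbitrarily large.

The standard methods are of Jacobi type [11], [12], [19]. Slapničar [14] proves high relative accuracy for the one-sided method in terms of condition numbers of scaled matrices. We know of no earlier error bound that is free of both rank assumptions and condition numbers. We obtain a normwise bound of this kind by combining Algorithm 1 with a globally convergent iteration.

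### 5.1. The iteration.

Define

$$d(B)=\min\{\|B-C\|:C^+(C^-)^T=0\}.$$

Being a distance to a set, $d$ satisfies $|d(B)-d(B')|\le\|B-B'\|$. Also $d(B)\le\|B\|$.

The constraint on $C$ holds exactly when $C^+(I-\Pi)=0$ and $C^-\Pi=0$ for some orthogonal projector $\Pi$. Hence

$$2d(B)^2=2\min_\Pi\bigl(\|B^+(I-\Pi)\|^2+\|B^-\Pi\|^2\bigr)=\|B\|^2-\max_\Pi\operatorname{tr}\bigl(B^TJB(2\Pi-I)\bigr). \tag{5.1}$$

An optimal $\Pi$ is the spectral projector of $B^TJB$ for its nonnegative eigenvalues. The last term of (5.1) is unchanged by $J$-orthogonal transformations of $B$, so reducing $\|B\|$ by such transformations reduces $d(B)$.

Given $B$, let $U=\operatorname{diag}(U_1,U_2)$ contain the left singular vectors of $B^+$ and $B^-$, and put $C=U^TB$. The rows of $C^+$ are $\alpha_iv_i^T$ and those of $C^-$ are $\beta_jw_j^T$. Here $\alpha_i,\beta_j$ are the singular values and $v_i,w_j$ the right singular vectors, both padded with zeros when necessary. Set

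$$z_{ij}=-\frac{\alpha_i\beta_j\,v_i^Tw_j}{\alpha_i^2+\beta_j^2},\qquad\mathcal Z=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix},\qquad H(B)=e^{\mathcal Z}U^T, \tag{5.2}$$

with $0/0=0$. The matrix $H(B)$ is $J$-orthogonal because $\mathcal Z^TJ+J\mathcal Z=0$. Formula (5.2) is the Newton step for minimizing $\|e^{\mathcal Z}C\|^2$. Put $\lambda^2=\sum_{i,j}(\alpha_i^2+\beta_j^2)z_{ij}^2$.

**Lemma 5.1.** *For every $B$, the matrix $H=H(B)$ satisfies*

$$\|H\|_2\le e^{1/2},\qquad\|HB\|\le\|B\|,\qquad d(HB)\le0.92\,d(B).$$

*Moreover $\lambda^2\le2d(B)^2$.*

*Proof.* The matrix $\Omega=(v_i^Tw_j)$ has 2-norm at most 1. For unit vectors $x,y$, let $x(s)$ and $y(s)$ have components $\alpha_ie^{-s\alpha_i^2}x_i$ and $\beta_je^{-s\beta_j^2}y_j$. Then $x^TZy=-\int_0^\infty x(s)^T\Omega y(s)\,ds$. The integrals of $\|x(s)\|^2$ and $\|y(s)\|^2$ are at most $1/2$. So $\|Z\|_2\le1/2$, which bounds $\|H\|_2$.

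Let $\phi(s)=\|e^{s\mathcal Z}C\|^2$. Then $\phi'(0)=-4\lambda^2$ and $\|\mathcal ZC\|^2=\lambda^2$. For $s\ge0$ it follows that $\phi''(s)=4\|e^{s\mathcal Z}\mathcal ZC\|^2\le4e^s\lambda^2$. Taylor's formula gives

$$\phi(1)\le\phi(0)-4(3-e)\lambda^2\le\phi(0)-\lambda^2.$$

Thus $\|HB\|\le\|B\|$. Writing $d=d(B)=d(C)$ and using (5.1), we also obtain

$$0\le2d(HB)^2\le2d^2-\lambda^2. \tag{5.3}$$

It remains to prove $\lambda^2\ge d^2/3$, since (5.3) then gives $d(HB)^2\le5d^2/6$. For every $M\in\mathbb R^{q\times p}$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}\bigl(MC^+(C^-)^T\bigr)\le\lambda\bigl(\|MC^+\|^2+\|M^TC^-\|^2\bigr)^{1/2}. \tag{5.4}$$

Multiply $C$ on the right by an orthogonal eigenvector matrix of $C^TJC$, with the nonnegative eigenvalues first. This does not affect (5.4). Partition $C^+=[C_{11}\ C_{12}]$ and $C^-=[C_{21}\ C_{22}]$ accordingly. Then $d^2=\|C_{12}\|^2+\|C_{21}\|^2$, and

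$$C_{21}^TC_{21}\preceq C_{11}^TC_{11},\qquad C_{12}^TC_{12}\preceq C_{22}^TC_{22},\qquad C_{22}^TC_{21}=C_{12}^TC_{11}.$$

We use an elementary version of Parrott's completion [13]. With $\dagger$ denoting the pseudoinverse, $M_1=C_{21}C_{11}^\dagger$ and $M_2=(C_{12}C_{22}^\dagger)^T$ are contractions satisfying $M_1C_{11}=C_{21}$ and $M_2^TC_{22}=C_{12}$. Put $\Theta=C_{11}C_{11}^\dagger$ and $M=M_1+M_2(I-\Theta)$. Since $M_1=M_1\Theta$, we have $\|M\|_2^2\le2$. Also

$$MC_{11}=C_{21},\qquad C_{22}^TM=C_{12}^T\Theta+C_{12}^T(I-\Theta)=C_{12}^T.$$

The left side of (5.4) is therefore $d^2$, and the right side is at most $\sqrt3\,\lambda d$. ∎

### 5.2. The computed decomposition.

**Algorithm 2.** *This algorithm computes a hyperbolic SVD of $A\ne0$.*

1. Run Algorithm 1 from $B_0=A$ with $H_t=H(B_{t-1})$ for $k=\lceil12\ln(1/u)\rceil$ steps. Use a conventional SVD in (5.2), and evaluate the exponential by a symmetric eigendecomposition.
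2. Take one more step of Algorithm 1, using only the factor $U^T$ belonging to $B_k$.
3. Let the permutation matrix $\Pi$ sort the columns of $B_{k+1}^T$ by decreasing norm. Compute the Householder QR factorization $B_{k+1}^T\Pi=VR$. Set $D=\Pi R_0^T$, where $R_0$ is the diagonal part of the $n\times m$ matrix $R$.

**Theorem 5.2.** *There is a polynomial $\gamma=\gamma(m,n)$ such that the following holds for $u\le1/4$ with $\gamma u\ln(1/u)\le1$. For every nonzero floating point $A\in\mathbb R^{m\times n}$, Algorithm 2 takes $O(m^2(m+n)\log(1/u))$ operations, and the computed $D$ satisfies*

$$Q(A+\Delta A)=(D+\Delta D)V^T,\qquad\|\Delta A\|\le\gamma u\ln(1/u)\|A\|,\quad\|\Delta D\|\le\gamma u\|A\|.$$

*Here $Q$ is exactly $J$-orthogonal and is represented as in Theorem 3.1(c). The matrix $V$ is exactly orthogonal and lies within $\gamma u$ of the product of the computed Householder transformations.*

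*Proof.* The singular values computed in step $t$ are exact for some $B'=B_{t-1}+O(u)\|B_{t-1}\|$, and the computed singular vectors are within $O(u)$ of exact ones for $B'$. So (5.2) is evaluated with absolute error $O(u)$, and the factor supplied to Algorithm 1 is $H(B')+O(u)$. Since $\|H(B')\|_2<2$, Theorem 3.1(a) gives $B_t=H(B')B'+O(u)\|B_{t-1}\|$. By Lemma 5.1 and the Lipschitz property of $d$,

$$\|B_t\|\le(1+O(u))\|B_{t-1}\|,\qquad d(B_t)\le0.92\,d(B_{t-1})+O(u)\|B_{t-1}\|.$$

Hence $\|B_t\|\le2\|A\|$ for all $t$. Since $0.92^k\le u$, we also have $d(B_k)=O(u)\|A\|$.

After step 2, $B_{k+1}=C+O(u)\|A\|$, where $C=U^TB'$ for some $B'=B_k+O(u)\|A\|$. Rows in the same block of $C$ are orthogonal. Rows in different blocks have inner product at most $\lambda(\alpha_i^2+\beta_j^2)^{1/2}$ in modulus, and $\lambda=O(u)\|A\|$ by Lemma 5.1. Distinct rows therefore satisfy

$$|c_i^Tc_j|\le O(u)\|A\|\max(\|c_i\|,\|c_j\|). \tag{5.5}$$

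Property (5.5) survives perturbations of size $\epsilon=O(u)\|A\|$. To see this, expand the inner product if the larger perturbed row has norm at least $\epsilon$, and use the Cauchy–Schwarz inequality otherwise.

By the columnwise backward stability of Householder QR factorization [9, Thm. 19.4], the computed $R$ is the exact triangular factor of a matrix with columns $b_1,\dots,b_m$, each a relative $O(u)$ perturbation of the corresponding sorted column. So for some $\eta=O(u)\|A\|$,

$$\|b_j\|\le2\|b_i\|,\qquad|b_i^Tb_j|\le\eta\|b_i\|\qquad(i<j).$$

If $\|b_j\|\le4m\eta$, the whole $j$th column of $R$ is $O(u)\|A\|$. Otherwise $b_1,\dots,b_j$ all have norm exceeding $2m\eta$. Their pairwise cosines are then at most $1/(2m)$ in modulus, so the Gram matrix of the normalized vectors has smallest eigenvalue at least $1/2$. The projection of $b_j$ on the span of its predecessors consequently has norm at most $(2m)^{1/2}\eta$. This is the norm of the off-diagonal part of column $j$ of $R$.

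In either case the off-diagonal part is $O(u)\|A\|$, so $B_{k+1}=DV^T+O(u)\|A\|$. Theorem 3.1(b), with $\ell=k+1$, completes the proof. ∎

The forward perturbation $\Delta D$ has little effect on the hyperbolic singular values. Let $s_1\ge\dots\ge s_n$ be the signed square roots of the diagonal entries of $D^TJD$, and let $\epsilon=\|\Delta D\|_2$. On unit vectors in the span of the coordinates belonging to $s_1,\dots,s_j$, the quadratic form of $(D+\Delta D)^TJ(D+\Delta D)$ is at least

$$\max(s_j-\epsilon,0)^2-\bigl(\max(-s_j,0)+\epsilon\bigr)^2.$$

The signed square root of this number is at least $s_j-3\epsilon$. Applying the Courant–Fischer theorem with $J$ and with $-J$ shows that the computed $s_j$ lie within $3\epsilon$ of the signed square roots of the eigenvalues of $(A+\Delta A)^TJ(A+\Delta A)$, whatever the norm of $Q$.

## 6. Concluding remarks.

Overlapping hyperbolic transformations are not inherently unstable. If the feedback graph is acyclic, the usual method already satisfies a bound of Wilkinson's type. For any graph, Algorithm 1 satisfies such a bound in working precision.

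The two methods suit different tasks. Algorithm 1 may fill zero entries with quantities of the size of rounding errors, so it is intended for iterations and for evaluating products, rather than for eliminations that must preserve exact zeros. Its bounds are normwise or columnwise, and Theorem 5.2 does not assert high relative accuracy for small hyperbolic singular values. We have not optimized the polynomial constants or carried out numerical experiments.

A pass of Algorithm 1 has the same order of cost as applying and accumulating a dense factor, but it costs far more than applying one plane rotation. Whether the guarantee of Theorem 3.1 can be obtained at a cost close to that of the rotations themselves remains open.
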